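\documentclass{amsart}

\usepackage[letterpaper,margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{observation}[theorem]{Observation}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
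\newcommand{\ba}{\mathbf{a}}
\newcommand{\tp}{\mathsf{t}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\spec}{sp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ch}{Ch}

\title[Parraud-type expansions for general ensembles]{Parraud-type expansions for general Gaussian matrices and for sums of independent bounded matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Parraud's formula, in the form given by Jekel, expands the expected trace of a polynomial in GUE matrices using free difference quotients and semicircular variables. We extend this formula to the GOE and GSE. Our main result removes the invariance assumption. For self-adjoint Gaussian matrices with arbitrary covariance, and for sums of independent Gaussian or bounded self-adjoint matrices, normalized to have variance at most one, we give an explicit expansion to all orders for the expectation of a smooth function of a self-adjoint polynomial. The expansion parameter is the larger of the square root of the norm of the covariance and the size of the non-Gaussian summands. The error is bounded in operator norm, with constants independent of the dimension.
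\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}

Let $P$ be a self-adjoint non-commutative polynomial in deterministic matrices and independent $N\times N$ GUE matrices, and let $h$ be a smooth function. Parraud \cite{Parraud} showed that $\E\tr h(P)$ has an expansion in powers of $1/N^2$ whose coefficients are given explicitly by free probability and are supported on the spectrum of the free model. Jekel \cite[Theorem 1.1]{Jekel} recast the underlying formula as one identity for polynomials, which can be iterated, and proved it combinatorially. He left open its extension to other ensembles, beginning with the GOE and GSE.

Expansions for smooth functions are now known for many invariant ensembles. Schultz \cite{Schultz} had found the first correction for the GOE and GSE. Parraud treated Haar unitaries \cite{ParraudUnitary} and GUE matrices with tensor coefficients \cite{ParraudTensor}. Chen, Garza-Vargas, and van Handel \cite{CGVvH} obtained all orders for the three Gaussian and the three Haar ensembles, with tensor coefficients, by the polynomial method. Collins and Nagatsu \cite{CN} extended this to products of traces. Jekel, Nikitopoulos, and Parraud \cite{JNP} covered non-commutative smooth functions and multimatrix models with potentials close to quadratic.

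For matrices with no structure, the leading term is understood. Bandeira, Boedihardjo, and van Handel \cite[Theorem 2.8]{BBvH} proved that the expected resolvent of any normalized self-adjoint Gaussian matrix agrees with that of a free model up to $O(v^2)$, where $v^2$ is the norm of the covariance matrix of the entries. Brailovskaya and van Handel \cite{BvH} compared sums of independent matrices with their Gaussian models. As noted in \cite[Remark 1.5]{BBvH}, Parraud's higher order terms rely on the special structure of the ensemble, and we know of no earlier expansion to all orders for an arbitrary covariance.

We first answer the question of \cite{Jekel} for the GOE and GSE (Theorem \ref{thm:twist}). We then give an expansion to all orders for every self-adjoint Gaussian family, and for sums of independent bounded self-adjoint matrices (Theorems \ref{thm:formula} and \ref{thm:smooth}). As in Parraud's theorem, its terms are built from free difference quotients evaluated at semicircular operators, and they are supported on the spectrum of the free model.

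The difficulty is that no genus governs the size of a Wick contraction for a general covariance. The number of crossings does not govern it either: for the GOE, the contraction of $\ell\geq2$ pairwise crossing pairs has order $1/N$ for every $\ell$. We therefore sum such families of parallel pairs exactly, and we attach to the remaining diagram an integer $\kappa$ with two properties. The contraction is $O(v^{2\kappa})$ for every covariance, and the size of the diagram is at most linear in $\kappa$. The second property takes over the role of Euler's formula.

Several of our tools have a history. Reduction to a scheme is standard for maps \cite{CMS} and for the non-backtracking moment method \cite{FS}, and our two kinds of ladders are the diffusons and cooperons of physics \cite{AM}. Bounding a contraction by orienting its graph is an idea of Mingo and Speicher \cite{MSgraphs}; see \cite[Lemma 5.4]{FMPW} for tensor networks with bipolar orientations. Our Proposition \ref{prop:sweep} is a bound of this kind. It extends the bound for pairings behind Buchholz's Khintchine inequality \cite{Buchholz}, and the estimate in \cite{BBvH} of Tropp's parameter \cite{Tropp} for a single crossing. Higher cumulants are handled in the spirit of \cite{BvH}, and we pass from polynomials to smooth functions by Chebyshev series as in \cite{CGVvH}.

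The generality has a cost in regularity. In the Gaussian case we use $28$ derivatives of $h$ for each power of $v^2$. This is many more than are needed for the invariant ensembles, or for the leading-order estimate in \cite{BBvH}, and we do not expect it to be optimal. We also do not treat the Haar ensembles mentioned in \cite{Jekel}.

The rest of the introduction states the results. After that:
\begin{itemize}
\item \S\ref{sec:prelim} collects standard facts.
\item \S\ref{sec:schemes} develops the combinatorics of schemes and proves Theorem \ref{thm:formula}.
\item \S\ref{sec:smooth} proves Theorem \ref{thm:smooth} and computes the first correction.
\item \S\ref{sec:twist} proves Theorem \ref{thm:twist}. It is independent of \S\ref{sec:schemes} and \S\ref{sec:smooth}.
\end{itemize}

\subsection{Statement of the formula for the GOE and GSE} \label{subsec:twist}

Write $\M_N=M_N(\C)$ and $\tr=\frac1N\Tr$. We use the vector space notation of \cite{Jekel}. For a real inner-product space $U$, let $\M_N\ip{U}$ be the algebra freely generated by $\M_N$ and self-adjoint variables $x_y$ depending linearly on $y\in U$. Let $S_U=(S_y)_{y\in U}$ be a semicircular family with covariance $\ip{y,y'}$ that is free from $\M_N$. The trace on the free product is also denoted by $\tr$.

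\begin{notation}[Gaussian families with a transposition] \label{not:twist}
Either let $Z^\tp=Z^T$ and $\varsigma=1$, or let $N$ be even, $Z^\tp=JZ^TJ^{-1}$ with $J$ the standard symplectic matrix, and $\varsigma=-1$. Let $V$ be a real inner-product space with an orthogonal involution $\theta$. Let $Y_u$ be linear in $u\in V$, with orthonormal vectors giving independent GUE matrices normalized by $\E\tr Y_u^2=\|u\|^2$. Set
\[
X_u=2^{-1/2}(Y_u+Y_{\theta u}^\tp),\qquad\text{so that}\qquad X_u^\tp=X_{\theta u}.
\]
\end{notation}

For $\theta=\id$, this is a GOE family if $\varsigma=1$ and a GSE family if $\varsigma=-1$. If $\theta$ exchanges the summands of $V=V_0\oplus V_0$, it consists of a GUE family indexed by $V_0$ and its transposes.

\begin{definition} \label{def:twist}
Let $W$ be another real inner-product space and $W'=(V\oplus W)\otimes\R^6$. For $t\in[0,1]$, put $\beta_t(u\oplus w)=(1-t)^{1/2}u\oplus w$. For $\xi\in\R^6$, let $F\mapsto F^{[\xi]}$ be the homomorphism $\M_N\ip{V\oplus W}\to\M_N\ip{V\oplus W'}$ that fixes $\M_N$ and sends
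\[
x_{u\oplus w}\mapsto t^{1/2}x_u+x_{\beta_t(u\oplus w)\otimes\xi}.
\]
Extend $\tp$ to a linear anti-automorphism of $\M_N\ip{V\oplus W'}$ by $x_u^\tp=x_{\theta u}$ for $u\in V$ and $x_w^\tp=x_w$ for $w\in W'$. For $s\in[0,1]$, put
\[
\xi_j=(1-s)^{1/2}e_j+s^{1/2}e_5\quad(j=1,4),\qquad \xi_j=(1-s)^{1/2}e_j+s^{1/2}e_6\quad(j=2,3),
\]
and abbreviate $\hat F_j=F_j^{[\xi_j]}$. For a monomial $f$ whose variables are indexed by vectors of $V\cup W$, define
\begin{align*}
T^{\mathrm{tw}}f&=\frac12\int_0^1\sum_{f\sim x_uF_1x_{u'}F_2}\ip{u,\theta u'}\,(F_1^{[e_1]})^\tp F_2^{[e_2]}\,dt,\\
T^{\mathrm{cr}}f&=\frac12\int_0^1\!\!\int_0^1\sum_{f\sim x_uF_1x_yF_2x_{u'}F_3x_{y'}F_4}\ip{u,u'}\ip{\beta_ty,\beta_ty'}\,\hat F_4\hat F_3\hat F_2\hat F_1\,ds\,dt,\\
T^{\mathrm{Kl}}f&=\frac12\int_0^1\!\!\int_0^1\sum_{f\sim x_uF_1x_yF_2x_{u'}F_3x_{y'}F_4}\ip{u,\theta u'}\ip{\beta_ty,\beta_ty'}\,\hat F_4(\hat F_3\hat F_2)^\tp\hat F_1\,ds\,dt.
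\end{align*}
Here $f$ is written around a circle. The sums run over all choices of the displayed variables in this cyclic order, with $u,u'\in V$ and $y,y'\in V\cup W$, and the $F_j$ are the monomials between them. The three maps extend linearly to $\M_N\ip{V\oplus W}$.
\end{definition}

\begin{theorem} \label{thm:twist}
In the setting of Notation \ref{not:twist}, for every $f\in\M_N\ip{V\oplus W}$,
\begin{align*}
\E\tr f(X_V,S_W)=\tr f(S_V,S_W)&+\frac{\varsigma}{N}\,\E\tr\bigl[T^{\mathrm{tw}}f(X_V,S_{W'})\bigr]\\
&+\frac1{N^2}\,\E\tr\bigl[(T^{\mathrm{cr}}+T^{\mathrm{Kl}})f(X_V,S_{W'})\bigr].
\end{align*}
\end{theorem}

The operator $T^{\mathrm{cr}}$ is the one defined in \cite{Jekel}. If $f$ involves only GUE matrices and not their transposes, then every $\ip{u,\theta u'}$ vanishes and we recover \cite[Theorem 1.1]{Jekel}. The two new operators correspond to attaching a cross-cap and a Klein bottle. The expectations on the right have the same form as the one on the left, so iteration gives all orders in $1/N$. The sign $\varsigma$ reflects the GOE--GSE duality of \cite{MW,BP}.

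\begin{example}
For one GOE matrix and $f=x^4$, we find $\E\tr T^{\mathrm{tw}}f=5+3/N$ and $T^{\mathrm{cr}}f=T^{\mathrm{Kl}}f=1$. The theorem gives the familiar value $\E\tr X^4=2+5/N+5/N^2$.
\end{example}

\subsection{Statement of the formula for general ensembles}

\begin{notation}[The general model] \label{not:model}
Let $X=(X_1,\dots,X_d)$ be given by finite sums $X_a=\sum_iY_{a,i}$ of centered self-adjoint $N\times N$ random matrices. Assume that the tuples $(Y_{1,i},\dots,Y_{d,i})$ are independent for different $i$, and that each tuple is either jointly Gaussian or satisfies $\max_a\|Y_{a,i}\|\leq R$ almost surely. Assume also that, for some $v>0$,
\begin{equation} \label{eq:parameters}
\|\E X_a^2\|\leq1,\qquad \E|\Tr(ZX_a)|^2\leq v^2\Tr(Z^*Z)\qquad(a\in[d],\ Z\in\M_N).
\end{equation}
If all the tuples are Gaussian, take $R=0$ and $\gamma=14$. Otherwise take $\gamma=39$. Put $\varepsilon=\max(v,R)$.

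By diagonalizing the covariance, choose finitely many self-adjoint matrices $A_{a,j}$ with $\E[X_a\otimes X_b]=\sum_jA_{a,j}\otimes A_{b,j}$. Let $(s_j)$ be free standard semicircular variables generating a tracial von Neumann algebra $(\cM,\tau)$. The \emph{free model} of $X$, as in \cite{BBvH}, is the tuple $S$ given by
\[
S_a=\sum_jA_{a,j}\otimes s_j\in\M_N\otimes\cM.
\]
\end{notation}

The matrices $X_1,\dots,X_d$ need not be independent of each other. Nonzero means can be absorbed in the coefficients of the polynomials.

\begin{example}
After normalization, the GUE, GOE, and GSE have $\varepsilon=O(N^{-1/2})$. A matrix with independent Gaussian or random sign entries on the edges of any $k$-regular graph has $\varepsilon=O(k^{-1/2})$, however large $N$ is. This covers band matrices and sparse matrices. If $Y$ is an $n\times n$ GUE matrix, then $Y\otimes1_k$ has $\varepsilon=(k/n)^{1/2}$.
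\end{example}

The terms of our formula are indexed by certain partitions of $[p]=\{1,\dots,p\}$, where $p\geq0$.

\begin{definition}[Ladders and schemes]
Let $\pi$ be a partition of $[p]$ without singletons. A \emph{chord} is a block of size two, and a \emph{mark} is a point of a larger block. A chord $\{j,j+1\}$ is \emph{short}. For $0\leq g\leq p$, the \emph{gap} $g$ is the space between $g$ and $g+1$.

Two chords are \emph{consecutive} if their left endpoints are adjacent and their right endpoints are adjacent. The two gaps between these endpoints are then \emph{coupled}. The coupling has \emph{nested type} if the chords are $\{i<j\}$ and $\{i+1<j-1\}$, and \emph{crossing type} if they are $\{i<j\}$ and $\{i+1<j+1\}$. A gap is coupled with at most one other gap.

A \emph{ladder} is a class of the equivalence relation on chords generated by being consecutive. We call $\pi$ a \emph{scheme} if it has no short chord and each of its ladders has at most two chords.
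\end{definition}

\begin{definition}[Order of a partition] \label{def:order}
Let $\pi$ be as above. An \emph{ordering} is an injective height function $H:[p]\to\R$, extended by $H(0)=-\infty$ and $H(p+1)=+\infty$. A point $j\in[p]$ is a \emph{peak} if it is higher than both $j-1$ and $j+1$, a \emph{valley} if it is lower than both, and a \emph{turn} in either case. There are as many peaks as valleys.

The ordering is \emph{admissible} if each peak is the lower endpoint of a chord and each valley is the higher endpoint of a chord. Let $\kappa(\pi)$ be the largest number of peaks of an admissible ordering, and put
\[
\ex(\pi)=\sum_{B\in\pi}(|B|-2),\qquad \ord(\pi)=2\kappa(\pi)+\ex(\pi),\qquad \Lambda(\pi)=\prod_{B\in\pi,\ |B|\geq3}2^{|B|}(|B|-1)!.
\]
\end{definition}

For example, the heights $(1,3,2,4)$ are admissible for the crossing $\{\{1,3\},\{2,4\}\}$ and have one peak.

\begin{notation}[Cumulant tensors and Wick coefficients]
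For $\ba\in[d]^p$, let $\cK_\pi(\ba)\in\M_N^{\otimes p}$ be the tensor whose entry at $((k_1,l_1),\dots,(k_p,l_p))$ is the product, over $B\in\pi$, of the classical joint cumulants of $((X_{a_j})_{k_jl_j})_{j\in B}$. We write
\[
(C_1\otimes\dots\otimes C_p)\#(Z_0,\dots,Z_p)=Z_0C_1Z_1\cdots C_pZ_p
\]
and extend $\#$ linearly. Let $(w_\alpha)$ be the orthonormal basis of $L^2(\cM,\tau)$ formed by the Wick products, indexed by words $\alpha$ in the letters $j$ (see \S\ref{subsec:semicircular}). Let $\bar\alpha$ denote the reversed word. For $F\in\M_N\otimes\cM$, put $F^\alpha=(\id\otimes\tau)[(1\otimes w_\alpha^*)F]$. In particular, $F^\varnothing=(\id\otimes\tau)F$.
\end{notation}

\begin{definition} \label{def:Trho}
For a scheme $\rho$ on $[p]$, $\ba\in[d]^p$, and $F_0,\dots,F_p\in\M_N\otimes\cM$, define
\[
[F_0,\dots,F_p]_{\rho,\ba}=\sum_{\alpha_0,\dots,\alpha_p}\cK_\rho(\ba)\#(F_0^{\alpha_0},\dots,F_p^{\alpha_p})\in\M_N.
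\]
The sum is over words such that $\alpha_g=\varnothing$ for each uncoupled gap $g$, while for coupled gaps $g,g'$ we require $\alpha_{g'}=\bar\alpha_g$ in the nested case and $\alpha_{g'}=\alpha_g$ in the crossing case. It converges absolutely by the Cauchy--Schwarz inequality. For a monomial $f\in\M_N\ip{x_1,\dots,x_d}$, set
\[
T_\rho f=\sum_{f=F_0x_{a_1}F_1\cdots x_{a_p}F_p}[F_0(S),\dots,F_p(S)]_{\rho,\ba},
\]
where the sum is over all choices of $p$ occurrences of variables in $f$. Extend $T_\rho$ linearly.
\end{definition}

Thus $T_\rho f$ is a contraction of the $p$th free difference quotient of $f$, evaluated at the free model. The empty scheme gives $(\id\otimes\tau)f(S)$.

\begin{theorem} \label{thm:formula}
In the setting of Notation \ref{not:model}, the following hold.
\begin{enumerate}[(1)]
\item For every $f\in\M_N\ip{x_1,\dots,x_d}$, we have $\E f(X)=\sum_\rho T_\rho f$, where $\rho$ runs over all schemes on at most $\deg f$ points.
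\item For every scheme $\rho$ on $[p]$, with the convention $0^0=1$,
\[
\bigl\|[F_0,\dots,F_p]_{\rho,\ba}\bigr\|\leq\Lambda(\rho)\,v^{2\kappa(\rho)}R^{\ex(\rho)}\,\|F_0\|\cdots\|F_p\|.
\]
\item Every scheme $\rho$ on $[p]$ satisfies $p\leq28\kappa(\rho)+39\ex(\rho)$. In particular, there are finitely many schemes of each order.
\end{enumerate}
\end{theorem}

\subsection{The expansion for smooth functions}

Let $D,L\geq1$. We say that $P\in\M_N\ip{x_1,\dots,x_d}$ has \emph{size at most $(D,L)$} if it is a sum of monomials $Z_0x_{a_1}Z_1\cdots x_{a_r}Z_r$ with $r\leq D$, and the numbers $\|Z_0\|\cdots\|Z_r\|$ add up to at most $L$. Write $\|h\|_{C^n}=\max_{k\leq n}\sup_\R|h^{(k)}|$.

\begin{theorem} \label{thm:smooth}
In the setting of Notation \ref{not:model}, let $P$ be self-adjoint of size at most $(D,L)$. For each $k\geq0$ there is a unique $\M_N$-valued distribution $\nu_k$, supported in the spectrum of $P(S)$, such that
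\[
\nu_k(h)=\sum_{\ord(\rho)=k}T_\rho(h(P))\qquad\text{for all polynomials }h.
\]
For all $k\geq0$, $m\geq1$, and bounded $h\in C^\infty(\R)$, we have $\|\nu_k(h)\|\leq C_k\varepsilon^k\|h\|_{C^{\gamma k+2}}$ and
\[
\Bigl\|\E\,h(P(X))-\sum_{k=0}^{m-1}\nu_k(h)\Bigr\|\leq C_m\,\varepsilon^m\,\|h\|_{C^{\gamma m+2}}.
\]
The constant $C_m$ depends only on $m$, $D$, and $L$.
\end{theorem}

Here $\nu_0(h)=(\id\otimes\tau)h(P(S))$, and $\nu_k$ depends on $X$ only through its cumulants of order at most $k+2$. In the Gaussian case the odd terms vanish, so the expansion proceeds in steps of $v^2$. No relation between $\varepsilon$ and $N$ is assumed.

As an illustration, we identify the leading error in the free approximation of \cite{BBvH} for the trace of the resolvent.

\begin{corollary} \label{cor:first}
Let $X$ be a centered self-adjoint Gaussian matrix satisfying \eqref{eq:parameters}, with free model $S=\sum_jA_j\otimes s_j$, and let $Z\in\M_N$ be self-adjoint. For $0<|\im z|\leq1$, put $M=M(z)=(\id\otimes\tau)(z-Z\otimes1-S)^{-1}$. Then the series
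\[
\Sigma(z)=\sum_{\ell\geq2}\ \sum_{j_1,\dots,j_\ell}(A_{j_1}MA_{j_2}\cdots MA_{j_\ell})\,M\,(A_{j_1}MA_{j_2}\cdots MA_{j_\ell})
\]
converges absolutely, $\|\Sigma(z)\|\leq v^2|\im z|^{-3}$, and
\[
\bigl|\E\tr(z-Z-X)^{-1}-\tr M(z)+\tr[M'(z)\Sigma(z)]\bigr|\leq Cv^4|\im z|^{-59},
\]
where $C$ depends only on an upper bound for $\|Z\|$.
\end{corollary}

\section{Preliminaries} \label{sec:prelim}

\subsection{Cumulants}

Classical cumulants are additive over independent summands, and those of order at least three vanish for Gaussian vectors. The moment-cumulant formula and its inverse therefore take the following form.

\begin{fact} \label{fact:cumulants}
In the setting of Notation \ref{not:model},
\[
\E[Z_0X_{a_1}Z_1\cdots X_{a_r}Z_r]=\sum_\pi\cK_\pi(\ba)\#(Z_0,\dots,Z_r),
\]
where $\pi$ runs over the partitions of $[r]$ without singletons. The tensor $\cK_\pi(\ba)$ has one factor for each block. A chord with labels $a,a'$ gives $\sum_jA_{a,j}\otimes A_{a',j}$. A block with labels $a_1,\dots,a_b$, where $b\geq3$, gives
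\begin{equation} \label{eq:cumulant}
\sum_\sigma(-1)^{\#\sigma-1}(\#\sigma-1)!\sum_{i\text{ \normalfont non-Gaussian}}\E\bigl[Y_{a_1,i}^{(\sigma(1))}\otimes\dots\otimes Y_{a_b,i}^{(\sigma(b))}\bigr].
\end{equation}
Here $\sigma$ runs over all partitions of $[b]$, $\sigma(k)$ is the block containing $k$, and different superscripts denote independent copies.
\end{fact}

We will use two counting bounds:
\begin{equation} \label{eq:counting}
\sum_{\sigma}(\#\sigma-1)!\leq2^b(b-1)!,\qquad\sum_{\pi\text{ on }[p]}\Lambda(\pi)\leq2^pp!.
\end{equation}
The first sum counts the ordered partitions of $[b]$ whose first block contains $1$, and each of these arises by cutting a list that starts with $1$ into intervals. The second bound holds because $\prod_{B\in\pi}(|B|-1)!$ counts the permutations whose orbits are the blocks of $\pi$.

\subsection{Semicircular families} \label{subsec:semicircular}

For background, see \cite{NS,MSbook}. Realize $s_j=l_j+l_j^*$ using creation operators on the full Fock space, which we identify with $L^2(\cM,\tau)$. Since $\|\sum_jA_{a,j}\otimes l_j\|^2=\|\E X_a^2\|$, we have $\|S_a\|\leq2$. The Wick product $w_\alpha$ is the polynomial in the $s_j$ that sends the vacuum to $e_{\alpha_1}\otimes\dots\otimes e_{\alpha_\ell}$. It satisfies $w_\alpha^*=w_{\bar\alpha}$.

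\begin{fact} \label{fact:wick}
\begin{enumerate}[(1)]
\item For $F\in\M_N\otimes\cM$, we have $\sum_\alpha(F^\alpha)^*F^\alpha=(\id\otimes\tau)(F^*F)$ and $\sum_\alpha F^\alpha(F^\alpha)^*=(\id\otimes\tau)(FF^*)$.
\item The number $\tau(w_\alpha^*s_{j_1}\cdots s_{j_r})$ counts the ways to choose positions $k_1<\dots<k_\ell$ with $j_{k_1}\cdots j_{k_\ell}=\alpha$, together with a noncrossing pairing of each of the $\ell+1$ remaining intervals that pairs only equal letters.
\end{enumerate}
\end{fact}

Part (1) is Parseval's identity together with traciality of $\tau$. Part (2) follows by expanding $s_j=l_j+l_j^*$. In \S\ref{sec:twist} we also need the scalar-valued setting of \S\ref{subsec:twist}.

\begin{fact} \label{fact:regions}
Let $S_U$ be a semicircular family free from $\M_N$. Write the word $S_{y_1}Z_1\cdots S_{y_r}Z_r$ around a disk. Its trace is the sum, over noncrossing pairings $\omega$ of $[r]$, of $\prod_{\{i,j\}\in\omega}\ip{y_i,y_j}$ times one factor for each region into which $\omega$ cuts the disk. This factor is the trace of the product of the $Z_k$ along the region.
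\end{fact}

Let $\mathsf E$ be the trace-preserving conditional expectation onto $\M_N$. Fact \ref{fact:regions} implies that, for polynomials $F,F'$ in $\M_N$ and $S_U$,
\begin{equation} \label{eq:conditional}
\mathsf E[F^\tp]=\mathsf E[F]^\tp,\qquad\tr(FF')=\tr(\mathsf E[F]\,\mathsf E[F']).
\end{equation}
In the first identity $\tp$ reverses products and fixes each $S_y$. The second requires the semicirculars in $F$ and $F'$ to be indexed by orthogonal subspaces.

\subsection{Graphs, distributions, and polynomials}

\begin{fact}[\cite{LEC}] \label{fact:st}
Let $\bot$ and $\top$ be adjacent vertices of a finite $2$-connected graph. The vertices can be listed with $\bot$ first and $\top$ last, so that every other vertex has both an earlier and a later neighbor.
\end{fact}

\begin{fact}[Tillmann; see {\cite[\S5]{Schultz}}] \label{fact:tillmann}
Let $\mathcal{S}\subset\R$ be compact. Suppose that $g$ is analytic on $\C\setminus\mathcal{S}$, vanishes at infinity, and satisfies $|g(z)|\leq C\max(1,\dist(z,\mathcal{S})^{-n})$ for some $C$ and $n$. Then there is a unique distribution $\nu$ supported in $\mathcal{S}$ with $\nu((z-\cdot)^{-1})=g(z)$.
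\end{fact}

Write $\|h\|_K=\sup_{[-K,K]}|h|$, and let $\Ch_j(\cos\phi)=\cos j\phi$ be the Chebyshev polynomials.

\begin{fact} \label{fact:chebyshev}
Let $K\geq2$.
\begin{enumerate}[(1)]
\item If $h$ is a polynomial of degree at most $q$, then $|h(z)|\leq e^{q|\im z|}\|h\|_K$ when $|\re z|\leq K/2$, and $|h(x)|\leq(2|x|/K)^q\|h\|_K$ for real $|x|\geq K$.
\item If $h$ is smooth, then $h(x)=\sum_jb_j\Ch_j(x/K)$ in $C^\infty([-K,K])$, and for $n\geq1$,
\[
|b_0|+\sum_{j\geq1}j^{n-1}|b_j|\leq C_{n,K}\|h\|_{C^n}.
\]
\end{enumerate}
\end{fact}

Part (1) follows from Bernstein's bound $|h(K\cos(\phi+i\psi))|\leq e^{q|\psi|}\|h\|_K$. Indeed, if $z=K\cos(\phi+i\psi)$ has $|\re z|\leq K/2$, then $|\sin\phi|\geq\sqrt3/2$ and so $|\psi|\leq|\im z|$. Part (2) follows from Parseval's identity for $h(K\cos\phi)$ and the Cauchy--Schwarz inequality; see \cite[Lemma 2.3]{CGVvH}.

\section{Schemes and their contractions} \label{sec:schemes}

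The three subsections prove the three parts of Theorem \ref{thm:formula}.

\subsection{Reduction of a partition to a scheme}

\begin{lemma} \label{lem:reduction}
Every partition without singletons arises in exactly one way from a scheme by the following two steps.
\begin{enumerate}[(a)]
\item For each pair of coupled gaps, insert any number of new chords joining the two gaps. They are nested or pairwise crossing according to the type of the coupling.
\item Into each gap of the result, insert a noncrossing pairing, which may be empty.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a nonempty interval \emph{planar} if it is a union of chords, no two of which cross. A planar interval contains a short chord. The union of two overlapping or adjacent planar intervals is planar, so the maximal planar intervals are disjoint and not adjacent. Deleting them leaves a partition with no short chord, since such a chord would span a planar interval of the original partition.

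Conversely, insert noncrossing pairings into the gaps of a partition $\pi_0$ with no short chord. A planar interval of the result contains no point of $\pi_0$, since otherwise it would restrict to a planar interval of $\pi_0$. Hence the maximal planar intervals are the inserted ones. This proves that step (b) can be undone in exactly one way so as to leave no short chord.

Now consider a ladder of such a partition $\pi_0$. Its left endpoints form an interval $i,\dots,i+\ell-1$. The corresponding right endpoints are distinct and change by $\pm1$ at each step. So the ladder consists of the chords $\{i+k,j+\delta k\}$, $0\leq k<\ell$, for a fixed $\delta\in\{1,-1\}$. When $\ell\geq2$, inserting or deleting chords between its first and last chords changes adjacency only among points of this ladder. It creates no short chord and does not affect any other ladder. Therefore $\pi_0$ arises by step (a) from exactly one scheme, obtained by keeping the first and last chords of each ladder.
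\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:formula} (1)]
Let $f=Z_0x_{a_1}Z_1\cdots x_{a_r}Z_r$. In $T_\rho f$, expand each $F_g(S)^{\alpha_g}$ by Fact \ref{fact:wick} (2). This selects $|\alpha_g|$ variables of $F_g$ and replaces them by the matrices $A_{a,j}$ prescribed by the letters of $\alpha_g$. It also contracts a noncrossing pairing in each remaining interval of $F_g$.

Summing over the words attached to two coupled gaps contracts their selected variables with each other, in opposite orders for the nested type and in the same order for the crossing type. Every chord so produced carries the factor $\sum_jA_{a,j}\otimes A_{a',j}$. Thus $T_\rho f$ is the sum of $\cK_\pi(\ba)\#(Z_0,\dots,Z_r)$ over all ways of building a partition $\pi$ of $[r]$ from $\rho$ by steps (a) and (b). Now apply Lemma \ref{lem:reduction} and Fact \ref{fact:cumulants}.
\end{proof}

\subsection{Bounds from admissible orderings}

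\begin{observation} \label{obs:extend}
Suppose that $\pi'$ is obtained from $\pi$ by deleting some blocks. Then every admissible ordering of $\pi'$ extends to an admissible ordering of $\pi$ with the same peaks and valleys. In particular, $\kappa(\pi')\leq\kappa(\pi)$.
\end{observation}

\begin{proof}
Give the points in each gap of $\pi'$ new, distinct heights that pass monotonically from the height of one end of the gap to that of the other.
\end{proof}

\begin{proposition} \label{prop:sweep}
Let $\pi$ be a partition of $[p]$ without singletons, with an admissible ordering. For each block $B$, let $\Omega_B$ be a $\sigma$-finite measure space, and for $j\in B$ let $C_j:\Omega_B\to\M_N$ be square-integrable. Suppose that the numbers $\lambda_j\geq0$ satisfy the following conditions.
\begin{enumerate}[(a)]
\item If $j$ is a turn, then $\int|\Tr(ZC_j)|^2\leq\lambda_j^2\Tr(Z^*Z)$ for all $Z\in\M_N$.
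\item If $j$ is not a turn and is the lowest or highest point of its block, then $\|\int C_j^*C_j\|\leq\lambda_j^2$ and $\|\int C_jC_j^*\|\leq\lambda_j^2$.
\item For all other $j$, we have $\|C_j\|\leq\lambda_j$ almost everywhere.
\end{enumerate}
Then for all $Z_0,\dots,Z_p\in\M_N$,
\[
\Bigl\|\int_{\prod_B\Omega_B}Z_0C_1Z_1\cdots C_pZ_p\Bigr\|\leq\prod_{j=1}^p\lambda_j\prod_{g=0}^p\|Z_g\|.
\]
\end{proposition}

\begin{proof}
Multiplying $C_j$ by a constant matrix $Z$ multiplies each of the three bounds on $\lambda_j$ by at most $\|Z\|$. So we may assume that all $Z_g=1$. For unit vectors $\zeta,\zeta'\in\C^N$, we must bound
\[
\int\sum_{k_0,\dots,k_p}\zeta_{k_0}(C_1)_{k_0k_1}\cdots(C_p)_{k_{p-1}k_p}\zeta'_{k_p}.
\]
The index $k_g$ belongs to the gap $g$. The integral converges absolutely, because each block has two square-integrable factors and its other factors are bounded.

We multiply the factors together one point at a time, starting with $\zeta$ at the point $0$ and proceeding in order of increasing height. We sum over $k_g$ as soon as both ends of the gap $g$ have been visited, and integrate over $\Omega_B$ as soon as all of $B$ has been visited. Call a gap or block \emph{open} if some but not all of its points have been visited. At each stage the partial result is a vector in the Hilbert space
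\[
\bigotimes_{\text{open gaps}}\C^N\ \otimes\bigotimes_{\text{open blocks }B}L^2(\Omega_B).
\]
Visiting $j\in B$ applies a linear map to some of these factors and the identity to the others. We check that the map has norm at most $\lambda_j$.

Suppose that $j$ is not a turn. Then one gap closes and one opens. Let $C$ be $C_j$ or $C_j^T$, according to which gap closes; conditions (b) and (c) hold for both. If $j$ is the lowest point of $B$, the map is
\[
\C^N\to L^2(\Omega_B;\C^N),\qquad\xi\mapsto C(\cdot)\xi,
\]
whose squared norm is $\|\int C^*C\|$. If $j$ is the highest point, the map is $\phi\mapsto\int C\phi$, whose squared norm is $\|\int CC^*\|$. Otherwise it is multiplication by $C$ on $L^2(\Omega_B;\C^N)$.

Suppose that $j$ is a peak. Both adjacent gaps close, and by admissibility $B$ opens. The map is
\[
\C^N\otimes\C^N\to L^2(\Omega_B),\qquad(\xi_{kl})\mapsto\sum_{k,l}\xi_{kl}\,C_j(\cdot)_{kl},
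\]
and (a) bounds its norm. If $j$ is a valley, both gaps open and by admissibility $B$ closes. The map is then the transpose of the one just displayed, and has the same norm.

After all of $[p]$ has been visited, only the gap $p$ is open. We are left with a vector in $\C^N$ of norm at most $\prod_j\lambda_j$, which is paired with $\zeta'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:formula} (2)]
Take an admissible ordering of $\rho$ with $2\kappa(\rho)$ turns. Enlarge $\rho$ by one auxiliary chord joining each pair of coupled gaps, and extend the ordering by Observation \ref{obs:extend}. We apply Proposition \ref{prop:sweep} to the enlarged partition.

An uncoupled gap $g$ carries the constant matrix $F_g^\varnothing$, of norm at most $\|F_g\|$. For an auxiliary chord, use counting measure on words, with the functions $\alpha\mapsto F_g^\alpha$ and either $\alpha\mapsto F_{g'}^{\bar\alpha}$ or $\alpha\mapsto F_{g'}^\alpha$. Its endpoints are not turns, so by Fact \ref{fact:wick} (1) they contribute $\|F_g\|\|F_{g'}\|$.

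For a chord of $\rho$, use counting measure and the functions $j\mapsto A_{a,j}$. We have $\sum_jA_{a,j}^2=\E X_a^2$ and $\sum_j|\Tr(ZA_{a,j})|^2=\E|\Tr(ZX_a)|^2$. By \eqref{eq:parameters}, an endpoint contributes $v$ if it is a turn and $1$ otherwise.

For a block of size $b\geq3$, fix $\sigma$ in \eqref{eq:cumulant}. Let $\Omega_B$ be the disjoint union, over non-Gaussian $i$, of probability spaces carrying the independent copies of the $i$th tuple. No point of this block is a turn. Since $\sum_i\E Y_{a,i}^2\leq\E X_a^2\leq1$, its lowest and highest points contribute $1$, and the others contribute $R^{b-2}$ together. Summing over $\sigma$ with \eqref{eq:counting} gives the factor $\Lambda(\rho)$.
\end{proof}

\subsection{The size of a scheme}

Fix a nonempty scheme $\rho$ on $[p]$ with $\mu$ marks, and write $\kappa=\kappa(\rho)$. Call a chord \emph{crossed} if another chord crosses it. Let $\rho'$ be the pairing formed by the crossed chords. It has no short chord, since each of its chords is crossed within $\rho'$. The \emph{components} of $\rho'$ are the connected components of the graph in which two chords are adjacent when they cross.

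\begin{lemma} \label{lem:gaps}
Suppose that $c,c'$ are consecutive in $\rho'$, and that neither of the two corresponding coupled gaps of $\rho'$ contains a mark of $\rho$. Then $c,c'$ are consecutive in $\rho$.
\end{lemma}

\begin{proof}
Let $u$ be an uncrossed chord with an endpoint in one of the two gaps. Both endpoints of $u$ lie on the same side of $c$, and on the same side of $c'$. We claim that they lie in the same gap.

In the crossing case, one of the two gaps is the only gap inside $c$ and outside $c'$, and the other is the only gap inside $c'$ and outside $c$. This gives the claim. In the nested case, say with $c$ outermost, the two gaps are the only ones inside $c$ and outside $c'$. Some chord crosses $c$, and it has one endpoint inside $c'$ and one outside $c$. It would cross $u$ if $u$ joined the two gaps. This proves the claim.

So the points of $\rho$ in either gap are paired among themselves without crossings. Since $\rho$ has no short chord, there are no such points.
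\end{proof}

\begin{lemma} \label{lem:crossed}
The number of crossed chords is at most $10\kappa+2\mu+2$.
\end{lemma}

\begin{proof}
Assume that $\rho'$ is nonempty, and number its points $1,\dots,2n$. Form a multigraph $\Gamma$ whose vertices are the chords of $\rho'$ together with $\bot=\{0\}$ and $\top=\{2n+1\}$. Each gap $g$ of $\rho'$ gives an edge between the vertices containing $g$ and $g+1$. There are no loops. Every chord has degree four, with two edges at each endpoint, and $\bot,\top$ have degree one.

\textbf{Bipolar orientations.} If we add an edge from $\bot$ to $\top$, the graph becomes $2$-connected. Indeed, removing $\bot$ or $\top$ leaves it connected. After a chord $\{i<j\}$ is removed, the intervals $[0,i-1]$ and $[j+1,2n+1]$ are joined by the new edge, and $[i+1,j-1]$ is joined to one of them by a crossing chord. By Fact \ref{fact:st}, $\Gamma$ has a \emph{bipolar} orientation, meaning an acyclic one whose only source is $\bot$ and whose only sink is $\top$.

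Given a bipolar orientation, list the vertices so that all edges point forward. Replace each chord in the list by its two endpoints, putting first the one with more incoming edges and breaking ties arbitrarily. This defines an ordering of $[2n]$. Its peaks are the points with two incoming edges, and its valleys are those with none. No chord is a source or a sink, so a peak comes before its partner and a valley comes after its partner. The ordering is therefore admissible, and has at most $2\kappa(\rho')\leq2\kappa$ turns.

Fix a bipolar orientation with as many turns as possible. Call a chord \emph{bent} if one of its endpoints is a turn, and \emph{straight} otherwise. There are at most $2\kappa$ bent chords. Each endpoint of a straight chord has one incoming and one outgoing edge.

\textbf{An exchange argument.} We claim that the two outgoing edges of a straight chord $c$ cannot lead to two different straight chords $c',c''$. Suppose that they do. By acyclicity we may assume that there is no directed path from $c''$ to $c'$. Then the edge $c\to c'$ is the only directed path from $c$ to $c'$, so reversing it creates no cycle. Afterwards $c$ has three incoming edges and $c'$ has one, so the orientation is still bipolar. Both ends of the reversed edge have become turns, and no other point is affected. This contradicts maximality. In the same way, the two incoming edges of a straight chord cannot come from two different straight chords.

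\textbf{Counting.} Divide the straight chords into \emph{runs}, which are maximal sequences in which each chord sends both of its outgoing edges to the next. By the claim, the last chord of a run has an edge to a bent chord or to $\top$, and the first has an edge from a bent chord or from $\bot$. These edges are all distinct. The bent chords, $\bot$, and $\top$ have total degree at most $8\kappa+2$, so there are at most $4\kappa+1$ runs.

The two edges between successive chords of a run leave from different endpoints and arrive at different endpoints. If the first chord is $\{i<j\}$, the second is thus $\{i\pm1,j\pm1\}$ for some choice of the two signs, and its left endpoint is $i\pm1$ because $j\geq i+2$. So the chords are consecutive in $\rho'$, and the two edges are the corresponding coupled gaps.

Cut the runs wherever one of these gaps contains a mark. This makes at most $\mu$ cuts. By Lemma \ref{lem:gaps}, each resulting piece lies in a ladder of $\rho$, and hence has at most two chords. Altogether $n\leq2\kappa+2(4\kappa+1+\mu)$.
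\end{proof}

\begin{lemma} \label{lem:uncrossed}
Let $\chi$ be the number of components of $\rho'$. Then $\chi\leq\kappa$. Every uncrossed chord encloses a component or a mark, and there are at most $4(\chi+\mu)-2$ uncrossed chords.
\end{lemma}

\begin{proof}
Choose two crossing chords in each component, and consider the pairing formed by these $\chi$ crossings. We show by induction that it has an admissible ordering with $\chi$ peaks. A crossing of smallest span occupies four adjacent points, because any other crossing with a point in one of its three inner gaps lies entirely in that gap. Delete these four points and order the rest by induction. Put them back with heights between those of their two neighbors, in relative order $(1,3,2,4)$ if the right neighbor is higher and $(4,2,3,1)$ otherwise. This is admissible and adds one peak. Observation \ref{obs:extend} now gives $\chi\leq\kappa$.

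Call the components and the marks \emph{atoms}. Each atom lies entirely inside or entirely outside a given uncrossed chord. That chord encloses at least one atom, since otherwise it would span a planar interval. In particular $\chi+\mu\geq1$. The sets of atoms enclosed by uncrossed chords are nonempty, and any two are nested or disjoint. So there are at most $2(\chi+\mu)-1$ different such sets.

The uncrossed chords that enclose a given set are nested. Let $u$ and $u'$ be two successive ones, with $u$ outermost. A point between them cannot belong to an atom, so it belongs to an uncrossed chord $u''$. If $u''$ enclosed $u'$, it would enclose the same set of atoms, and $u,u'$ would not be successive. If not, $u''$ would enclose no atom. So there is no such point, and $u,u'$ are consecutive. Since $\rho$ is a scheme, at most two uncrossed chords enclose any given set.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:formula} (3)]
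The empty scheme is trivial. Otherwise, Lemmas \ref{lem:crossed} and \ref{lem:uncrossed} show that $\rho$ has at most $14\kappa+6\mu$ chords. Thus $p\leq28\kappa+13\mu$. Finally, $\mu\leq3\ex(\rho)$, since $b\leq3(b-2)$ for $b\geq3$.
\end{proof}

\section{Proof of the expansion for smooth functions} \label{sec:smooth}

Fix $P$ as in Theorem \ref{thm:smooth}, and put $K_0=3^DL$ and $K_1=2(K_0+1)$. Constants in this section depend only on $D$, $L$, and the order of the expansion, unless we say otherwise.

\subsection{The terms as distributions}

Let $\cB_p$ be the projective tensor product of $\ell^1([d]^p)$ with $p+1$ copies of $\M_N\otimes\cM$. For a monomial $f$, put
\[
\partial^pf=\sum_{f=F_0x_{a_1}F_1\cdots x_{a_p}F_p}e_{\ba}\otimes F_0(S)\otimes\dots\otimes F_p(S)\in\cB_p,
\]
and extend linearly. By Theorem \ref{thm:formula} (2), each scheme $\rho$ on $[p]$ defines a linear map $[\,\cdot\,]_\rho:\cB_p\to\M_N$ of norm at most $\Lambda(\rho)\varepsilon^{\ord(\rho)}$, and $T_\rho f=[\partial^pf]_\rho$.

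There is a contractive product $\cB_p\times\cB_{p'}\to\cB_{p+p'}$ that concatenates the labels and multiplies the last tensor factor of one element by the first tensor factor of the other. For this product, $\partial^p(ff')=\sum_k\partial^kf\cdot\partial^{p-k}f'$. Since $\|S_a\|\leq2$, we have $\|\partial^kP\|\leq K_0$ for every $k\geq0$. In particular, $\spec P(S)\subseteq[-K_0,K_0]$.

Let $G=G(z)=(z-P(S))^{-1}$. Define $\Delta_0(z)=G$ and, for $p\geq1$,
\[
\Delta_p(z)=\sum_{k\geq1}\ \sum_{\substack{p_1+\dots+p_k=p\\p_1,\dots,p_k\geq1}}G\cdot\partial^{p_1}P\cdot G\cdots\partial^{p_k}P\cdot G\in\cB_p.
\]
The function $g_\rho(z)=[\Delta_p(z)]_\rho$ is analytic off $\spec P(S)$ and vanishes at infinity. If $0<\delta\leq1$ and $\dist(z,\spec P(S))\geq\delta$, then
\begin{equation} \label{eq:resolvent}
\|g_\rho(z)\|\leq\Lambda(\rho)\,\varepsilon^{\ord(\rho)}(2K_0)^p\,\delta^{-p-1}.
\end{equation}
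By Fact \ref{fact:tillmann}, applied to each entry, $g_\rho$ is the Cauchy transform of a distribution $\nu_\rho$ supported in $\spec P(S)$. For large $z$, the product rule gives $\Delta_p(z)=\sum_{q\geq0}z^{-q-1}\partial^p(P^q)$. Hence for every polynomial $h$,
\begin{equation} \label{eq:contour}
\nu_\rho(h)=T_\rho(h(P))=\frac1{2\pi i}\oint h(z)g_\rho(z)\,dz,
\end{equation}
where the contour surrounds $[-K_0,K_0]$.

Put $\nu_k=\sum_{\ord(\rho)=k}\nu_\rho$, a finite sum by Theorem \ref{thm:formula} (3). A compactly supported distribution is determined by its values on polynomials, so this proves the first assertion of Theorem \ref{thm:smooth}.

\begin{lemma} \label{lem:polynomial}
There is $C_*\geq1$, depending only on $D$ and $L$, such that for all $k\geq0$, $q\geq1$, and polynomials $h$ of degree at most $q$,
\[
\|\nu_k(h)\|\leq(C_*q)^{\gamma k+1}\varepsilon^k\|h\|_{K_1}.
\]
\end{lemma}

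\begin{proof}
The only scheme of order zero is the empty one, and the bound is clear for it. Let $\rho$ be a scheme on $[p]$ of order $k\geq1$ with $\nu_\rho(h)\neq0$. Then $1\leq p\leq Dq$. Also $p\leq\gamma k$ by Theorem \ref{thm:formula} (3), since in the Gaussian case only pairings contribute.

In \eqref{eq:contour}, take the boundary of the rectangle $[-K_0-\delta,K_0+\delta]+i[-\delta,\delta]$ with $\delta=p/(Dq)$. On it, $|h|\leq e^p\|h\|_{K_1}$ by Fact \ref{fact:chebyshev} (1). Thus \eqref{eq:resolvent} gives
\[
\|\nu_\rho(h)\|\leq K_1\Lambda(\rho)\,\varepsilon^k(2eK_0)^p\Bigl(\frac{Dq}p\Bigr)^{p+1}\|h\|_{K_1}.
\]
By \eqref{eq:counting} and $p!\leq p^p$, the schemes of order $k$ on $[p]$ contribute at most $K_1(4eK_0Dq)^{p+1}\varepsilon^k\|h\|_{K_1}$ in total. Sum over $1\leq p\leq\gamma k$.
\end{proof}

\subsection{The remainder}

\begin{proof}[Conclusion of the proof of Theorem \ref{thm:smooth}]
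Put $K=4K_1$ and expand $h(x)=\sum_jb_j\Ch_j(x/K)$ on $[-K,K]$. We may apply $\nu_k$ term by term. Lemma \ref{lem:polynomial} and Fact \ref{fact:chebyshev} (2) then give $\|\nu_k(h)\|\leq C\varepsilon^k\|h\|_{C^{\gamma k+2}}$.

Write $\cR_m(h)=\E h(P(X))-\sum_{k<m}\nu_k(h)$. We may assume that $h$ is real and $\|h\|_{C^{\gamma m+2}}\leq1$. Let
\[
Q=\bigl\lfloor(2\varepsilon)^{-1/\gamma}/(2C_*)\bigr\rfloor.
\]
If $Q=0$, then $\varepsilon$ is bounded below, and the desired estimate follows by bounding each term of $\cR_m(h)$ separately. So assume that $Q\geq1$. Then $Q^{-\gamma}\leq C\varepsilon$.

For a polynomial $\varphi$, Theorem \ref{thm:formula} (1) gives $\cR_n(\varphi)=\sum_{k\geq n}\nu_k(\varphi)$ for every $n\geq0$. If $\deg\varphi\leq q$ and $1\leq q\leq2Q$, then $(C_*q)^\gamma\varepsilon\leq1/2$. Summing the geometric series in Lemma \ref{lem:polynomial}, we get
\begin{equation} \label{eq:lowdegree}
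\|\cR_n(\varphi)\|\leq2(C_*q)^{\gamma n+1}\varepsilon^n\|\varphi\|_{K_1}.
\end{equation}
The case $n=0$, $\varphi(x)=(2x/K)^{2Q}$ gives
\begin{equation} \label{eq:moment}
\bigl\|\E(2P(X)/K)^{2Q}\bigr\|\leq4C_*Q\,4^{-Q}\leq CQ^{-\gamma m}.
\end{equation}

Split $h=h_0+h_1$ on $\R$, where $h_0(x)=\sum_{j\leq Q}b_j\Ch_j(x/K)$. Constants have zero remainder, so \eqref{eq:lowdegree} yields
\[
\|\cR_m(h_0)\|\leq C\varepsilon^m\sum_{j=1}^Qj^{\gamma m+1}|b_j|\leq C\varepsilon^m.
\]
For $k<m$, Lemma \ref{lem:polynomial} yields
\[
\|\nu_k(h_1)\|\leq C\varepsilon^k\sum_{j>Q}j^{\gamma k+1}|b_j|\leq C\varepsilon^kQ^{-\gamma(m-k)}\leq C\varepsilon^m.
\]

It remains to bound $\E h_1(P(X))$. On $[-K,K]$ we have $|h_1|\leq\sum_{j>Q}|b_j|\leq CQ^{-\gamma m}$. Outside this interval, $|h_1(x)|\leq1+|h_0(x)|\leq C(2x/K)^{2Q}$ by Fact \ref{fact:chebyshev} (1). Hence, as self-adjoint matrices,
\[
\pm h_1(P(X))\leq CQ^{-\gamma m}1+C(2P(X)/K)^{2Q}.
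\]
Taking expectations and using \eqref{eq:moment} gives $\|\E h_1(P(X))\|\leq CQ^{-\gamma m}\leq C\varepsilon^m$.
\end{proof}

\subsection{The first correction}

We write a pairing as a word in which each letter occurs twice.

\begin{proof}[Proof of Corollary \ref{cor:first}]
Take $P=Z+x$, so that $g_\rho(z)=[G,\dots,G]_\rho$. For large $z$, the Neumann series and Fact \ref{fact:wick} (2) give
\begin{equation} \label{eq:Galpha}
G^\alpha=MA_{\alpha_1}M\cdots A_{\alpha_\ell}M.
\end{equation}
By analytic continuation this holds off the spectrum. Thus $\Sigma=[1,G,G,G,1]_{abab}$, which gives the absolute convergence. The bound on $\|\Sigma\|$ comes from the ordering $(1,3,2,4)$.

Apply Theorem \ref{thm:smooth} with $m=4$, $\gamma=14$, and $h(x)=(z-x)^{-1}$. Up to an error $Cv^4|\im z|^{-59}$, the expected resolvent is $M$ plus the sum of $g_\rho(z)$ over the schemes that are pairings with $\kappa(\rho)=1$. Each such $\rho$ has at most $28$ points, and $\rho'$ has exactly one component by Lemma \ref{lem:uncrossed}.

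Suppose that two chords of $\rho'$ do not cross. By connectedness, there are noncrossing chords $a,b$ that are both crossed by a chord $c$. After a cyclic rotation these three chords read $acabcb$, for which the heights $(1,3,2,5,4,6)$ are admissible with two peaks. The trace of a contraction is invariant under rotation. So the proof of Theorem \ref{thm:formula} (2), applied to the rotated contraction with this ordering extended by Observation \ref{obs:extend}, gives $|\tr g_\rho(z)|\leq v^4|\im z|^{-29}$.

Otherwise the chords of $\rho'$ cross pairwise, and so form one ladder. By Lemma \ref{lem:gaps}, $\rho'=abab$. By Lemma \ref{lem:uncrossed}, $\rho$ is one of
\[
abab,\qquad cababc,\qquad dcababcd.
\]
All three do have $\kappa=1$. Indeed, their contractions for the GOE have order $1/N$, which Proposition \ref{prop:sweep} would forbid if $\kappa\geq2$.

Put $\cL(Z')=\sum_jMA_jZ'A_jM$. By \eqref{eq:Galpha}, for large $z$ the three schemes contribute $M\Sigma M$, $\cL(M\Sigma M)$, and $\sum_{\ell\geq2}\cL^\ell(M\Sigma M)$. Their sum is
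\[
\sum_\alpha G^\alpha\Sigma G^{\bar\alpha}=(\id\otimes\tau)[G(\Sigma\otimes1)G],
\]
and this identity extends analytically off the spectrum. Since $G^2=-G'$, the trace of the sum is $-\tr(M'\Sigma)$.
\end{proof}

\section{Combinatorial proof of the formula for the GOE and GSE} \label{sec:twist}

We use the interpolation of \cite{Parraud}, and the device from \cite{Jekel} of selecting one crossing by integrating over a parameter $s$.

\begin{lemma} \label{lem:covariance}
In the setting of Notation \ref{not:twist}, for $Z,Z'\in\M_N$,
\begin{align}
\E\tr(X_uZX_{u'}Z')&=\ip{u,u'}\tr Z\tr Z'+\frac\varsigma N\ip{u,\theta u'}\tr(Z^\tp Z'),\label{eq:same}\\
\E[\tr(X_uZ)\tr(X_{u'}Z')]&=\frac1{N^2}\bigl(\ip{u,u'}\tr(ZZ')+\ip{u,\theta u'}\tr(Z(Z')^\tp)\bigr).\label{eq:different}
\end{align}
\end{lemma}

\begin{proof}
We have $\E[(Y_u)_{ij}(Y_{u'})_{kl}]=\ip{u,u'}\delta_{il}\delta_{jk}/N$. Together with $J^T=-J$ in the symplectic case, this gives
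\begin{gather*}
\E[Y_uZY_{u'}]=\E[Y_u^\tp ZY_{u'}^\tp]=\ip{u,u'}\tr(Z)1,\qquad\E[Y_uZY_{u'}^\tp]=\E[Y_u^\tp ZY_{u'}]=\frac\varsigma N\ip{u,u'}Z^\tp,\\
\E[\tr(Y_uZ)Y_{u'}]=N^{-2}\ip{u,u'}Z.
\end{gather*}
Substitute the definition of $X_u$, and use $\tr(Y^\tp Z)=\tr(YZ^\tp)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:twist}]
By linearity, let $f$ be a monomial with variables indexed by vectors of $V\cup W$. Put
\[
\phi(t)=\E\tr f\bigl(t^{1/2}X_V+(1-t)^{1/2}S_V,\,S_W\bigr).
\]
Expand by Fact \ref{fact:regions}, and then by the classical Wick formula. This gives
\[
\phi(t)=\sum_{\omega,\pi}t^{\#\pi}(1-t)^{n(\omega)}I(\omega,\pi).
\]
Here $\omega$ is a noncrossing pairing of the positions at which a semicircular is chosen, and $n(\omega)$ is the number of its chords with vectors in $V$. The remaining positions are paired by $\pi$. The number $I(\omega,\pi)$ is the expectation of the term of Fact \ref{fact:regions} for $\omega$, with an independent copy of $X_V$ placed on each chord of $\pi$.

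Differentiating selects one pair $c$ of positions with vectors $u,u'\in V$. Therefore
\begin{equation} \label{eq:derivative}
\phi'(t)=\sum_c\sum_{\omega,\pi}t^{\#\pi}(1-t)^{n(\omega)}\Bigl(I(\omega,\pi\cup\{c\})-\mathbf 1_{k(\omega,c)=0}\,I(\omega\cup\{c\},\pi)\Bigr).
\end{equation}
Now $\omega$ and $\pi$ pair the positions outside $c$, and $k(\omega,c)$ is the number of chords of $\omega$ crossing $c$. Fix $c$ and an order of its two positions. Let $\tilde X$ be the independent copy placed on $c$. We integrate over $\tilde X$ first. The sum over $\pi$ then restores the expectation over $X_V$ at the other positions.

\textbf{Terms with $k(\omega,c)=0$.} Write $f\sim x_uF_1x_{u'}F_2$. The two positions of $c$ lie in the same region of $\omega$, so \eqref{eq:same} applies. Its first term splits the region in two, exactly as a semicircular chord would, and cancels $I(\omega\cup\{c\},\pi)$.

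In the second term, $\omega$ consists of a noncrossing pairing in $F_1$ and one in $F_2$, chosen separately. Summing over them replaces each $F_j$ by its conditional expectation onto $\M_N$. The total is
\[
\frac\varsigma N\ip{u,\theta u'}\,\E\tr\bigl(\mathsf E[F_1^{[e_1]}]^\tp\,\mathsf E[F_2^{[e_2]}]\bigr)=\frac\varsigma N\ip{u,\theta u'}\,\E\tr\bigl((F_1^{[e_1]})^\tp F_2^{[e_2]}\bigr).
\]
Here and below, polynomials are evaluated at $(X_V,S_{W'})$. The equality follows from \eqref{eq:conditional} and $X_u^\tp=X_{\theta u}$.

\textbf{Terms with $k=k(\omega,c)\geq1$.} Insert the factor $1=\int_0^1ks^{k-1}\,ds$. This amounts to choosing one chord of $\omega$ that crosses $c$, and giving weight $s$ to every other such chord. The chosen chord determines a decomposition $f\sim x_uF_1x_yF_2x_{u'}F_3x_{y'}F_4$ and has weight $\ip{\beta_ty,\beta_ty'}$.

The rest of $\omega$ consists of a noncrossing pairing in $F_2,F_3$ and one in $F_4,F_1$. Its chords that cross $c$ are exactly those joining $F_2$ to $F_3$ or $F_4$ to $F_1$. The $\xi_j$ are unit vectors with $\ip{\xi_2,\xi_3}=\ip{\xi_4,\xi_1}=s$. So the weighted sum over the rest of $\omega$ is
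\[
\tr(\hat F_4\tilde X_u\hat F_1)\,\tr(\hat F_2\tilde X_{u'}\hat F_3)=\tr\bigl(\tilde X_u\,\mathsf E[\hat F_1\hat F_4]\bigr)\,\tr\bigl(\tilde X_{u'}\,\mathsf E[\hat F_3\hat F_2]\bigr).
\]
Integrate over $\tilde X$ using \eqref{eq:different}. Since $\xi_1,\xi_4$ are orthogonal to $\xi_2,\xi_3$, we can then remove the conditional expectations by \eqref{eq:conditional}. The result is
\[
\frac1{N^2}\Bigl(\ip{u,u'}\tr(\hat F_4\hat F_3\hat F_2\hat F_1)+\ip{u,\theta u'}\tr\bigl(\hat F_4(\hat F_3\hat F_2)^\tp\hat F_1\bigr)\Bigr).
\]

Both computations are valid for either order of the positions of $c$. Averaging over the two orders gives the factor $1/2$ in Definition \ref{def:twist}. Finally, integrate \eqref{eq:derivative} over $t\in[0,1]$, and note that $\phi(0)=\tr f(S_V,S_W)$ and $\phi(1)=\E\tr f(X_V,S_W)$.
\end{proof}

\end{document}
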